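# THE PRICE OF A NARROW APERTURE: LIMITS OF ASSAY-LIMITED SPECIALIST SELECTION UNDER LINEAGE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A specialist repertoire is chosen by assaying entries of a variant–condition matrix and returning at most $K$ variants that fit in one mutation tree. EGRET saves assays by opening few conditions for each of the $N$ variants. We study how much coverage any adaptive method can guarantee when this *aperture* is small. We assume a given niche of arbitrary size, noiseless utilities in $[0,1]$, fixed $K$, and unlimited computation, and we allow an arbitrarily small fixed additive error. For two leaves, $O(\log\log N)$ assays per variant guarantee $23/32$ of the optimal coverage, and $o(\sqrt{\log N}/\log\log N)$ assays per variant cannot guarantee more. For $K$ leaves, $O(\log\log N)$ assays per variant guarantee the fraction $2/(\sqrt K+6)$. If intermediate constructs may be restricted, $(\log N)^{o(1)}$ assays per variant cannot guarantee more than $2/\sqrt K$. Without lineage constraints, the corresponding ratio is $1-(1-1/K)^K$. Lineage constraints therefore have a statistical cost, which grows without bound in $K$ when intermediates are restricted.

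## 1 INTRODUCTION

Assay-limited diversification asks for a small family of protein variants that together serve a panel of conditions and can be built from one scaffold (Anonymous, 2027). Its proposed method, EGRET, screens many variants on a few conditions and profiles the promising ones in full. Proposition C.2 of that paper bounds regret by the posterior mass of optimal leaves outside the profiled pool. The bound is vacuous when this mass is spread over the library. We ask what can be guaranteed for every prior, and by any acquisition rule.

Consider two enzymes that each act on half of a substrate panel. Their joint coverage can be anywhere from one half to one. If every pair is constructible, we can find one good enzyme and then search for its best partner. A constant number of assays per variant then secures three quarters of the optimum. A construction budget breaks this argument, because the first enzyme may have no useful affordable partner.

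We measure effort by the aperture, the number of assays divided by the library size $N$. Two guarantees follow from standard arguments. Aperture $O(\log N)$ estimates the value of every repertoire, so it gives ratio one up to a small additive error. Constant aperture finds a nearly best single leaf, which gives ratio $1/K$.

We identify the optimal ratio in a range between these regimes, exactly for $K=2$ and asymptotically for large $K$. It comes from an inequality about forecasts. Each leaf of the optimal tree acts as an expert who knows only its own identity and predicts whether it covers a condition. A narrow aperture suffices to obtain the coverage that these forecasts would give if they were realized independently. Our hard instances allow no more.

**Contributions.** ① **A guarantee for every library.** Aperture $O(\log\log N)$ attains ratio $23/32$ for two leaves and $2/(\sqrt K+6)$ for $K$ leaves. ② **Matching examples.** We construct instances that limit every adaptive policy to $23/32$ and to $2/\sqrt K$, at the apertures in Table 1. The second family restricts the admissible intermediates. ③ **A limit on headroom capture.** In the two-leaf example, the best tree captures all specialist headroom, while narrow-aperture policies capture at most $7/16+o(1)$ of it. This persists when the library's participation ratio rounds to one.

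Table 1: Worst-case coverage ratios for fixed $K$, up to an arbitrarily small fixed additive error. The number of conditions may grow with $N$.

| Feasible repertoires | Guaranteed ratio | At aperture | Upper limit | At aperture |
|---|---|---|---|---|
| No lineage constraint | $1-(1-1/K)^K$ | $O(1)$ | $1-(1-1/K)^K$ | $o(\log N)$ |
| Lineages, $K=2$ | $23/32$ | $O(\log\log N)$ | $23/32$ | $o(\sqrt{\log N}/\log\log N)$ |
| Lineages, restricted intermediates | $2/(\sqrt K+6)$ | $O(\log\log N)$ | $2/\sqrt K$ | $(\log N)^{o(1)}$ |

## 2 RELATED WORK

**Learning a covering set.** Under a cardinality constraint, greedy selection (Nemhauser et al., 1978) can be combined with best-arm identification (Even-Dar et al., 2006). Neoh et al. (2026) study the query cost of learning such sets for ensemble selection. Simchowitz et al. (2016) hide a dependent $K$-set among independent arms, in a model where at most $K$ arms are observed per draw. Hu & Ghuge (2026) obtain regret bounds for independent arms. We use the planting idea, but our policies may revisit a condition on any number of variants. Our positive result allows arbitrary dependence and arbitrary feasible families. For such families, we know of no earlier guarantee above $1/K$ at sublogarithmic aperture.

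**Coherent forecasts.** The correlation gap compares a joint distribution with the product of its marginals (Agrawal et al., 2012). Our inequality replaces marginals by conditional probabilities under different information, as in the theory of coherent opinions (Dawid et al., 1995). Arieli et al. (2021) showed that two posteriors for an event of probability $1/2$ have covariance at least $-1/32$. Their extremal example is the single-condition model behind Section 5.2, and it explains the constant $23/32=3/4-1/32$. Our proof of the inequality uses dual certificates of the kind studied by them and by Kravchenko (2024).

**Posterior sampling and pinning.** Comparing a posterior sample with the optimum through information gain is due to Russo & Van Roy (2016). Removing correlations by revealing random variables is the pinning method (Montanari, 2008; Raghavendra & Tan, 2012). We truncate the information potential so that its range is $O(\log\log N)$, and we merge variants whose dependence survives pinning. Our examples replace independent coordinates by low-degree functions, following the idea of the short code (Barak et al., 2015).

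## 3 PROBLEM FORMULATION

**Lineage instances.** A library contains $N$ variants. Variant $x$ has mutation set $m(x)$, and the scaffold has the empty set. A feasible tree is rooted at the scaffold and has at most $R$ edges, each adding between one and $w$ mutations. Its leaves are between two and $K$ distinct library variants. We model the allowed edits of Anonymous (2027) by a family of *admissible intermediates*, to which every internal non-root node must belong. An instance is *unrestricted* if every mutation set is admissible.

Let $\mathcal F\neq\emptyset$ be the family of feasible leaf sets. The niche is a given panel of $M$ conditions. For a landscape $f(x,c)\in[0,1]$, put
$$V(S)=\frac1M\sum_c\max_{x\in S}f(x,c),\qquad V^\star=\max_{S\in\mathcal F}V(S),\qquad \Phi(S)=\frac{V(S)-G}{U-G}.$$
Here $G$ is the largest value of a single variant constructible within $R$ edges, and $U$ is the value of the set of all such variants.

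**Policies.** A policy knows the instance and the prior, if there is one. It reads entries of $f$ adaptively and returns $\widehat S\in\mathcal F$. It may randomize and has unlimited computation. It has *aperture* $h$ if it always uses at most $hN$ assays, distributed in any way. We neither require nor charge for the final verification of $\widehat S$, which takes at most $KM$ further assays.

**Main results.** Put
$$\gamma_K=\max\Big\{\frac{23}{16K},\ \frac{2}{\sqrt K+6}\Big\},\qquad\text{so that }\gamma_2=\frac{23}{32}.$$

**Theorem 1** (Narrow-aperture guarantee). *For every $K\ge2$ and $\epsilon>0$ there is a constant $C$ with the following property. For all $N\ge16$, all $M$, and every nonempty family $\mathcal F$ of nonempty sets of at most $K$ variants, some policy of aperture $C\log\log N$ satisfies*
$$\mathbb E\,V(\widehat S)\ge\gamma_KV^\star-\epsilon\qquad\text{for every landscape }f.$$

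**Theorem 2** (Narrow-aperture limits). *In each case below there is a sequence of instances with $w=1$, $N\to\infty$ and $M=(\log N)^{O(1)}$, together with priors on binary landscapes, for which the conclusion holds with probability $1-o(1)$.*

*(a) For $K=2$ the instances are unrestricted, and every policy of aperture $o(\sqrt{\log N}/\log\log N)$ has*
$$V^\star=1,\qquad V(\widehat S)\le\tfrac{23}{32}+o(1),\qquad \max_{S\in\mathcal F}\Phi(S)=1,\qquad \Phi(\widehat S)\le\tfrac7{16}+o(1).$$

*(b) For fixed $K\ge3$ and $\delta>0$ the instances have restricted intermediates. There are constants $c_0,\alpha_0>0$, depending on $K$ and $\delta$, such that every policy of aperture $(\log N)^{c_0}$ has*
$$V^\star\ge\alpha_0,\qquad V(\widehat S)\le\big(2/\sqrt K+\delta\big)V^\star.$$

In particular, for two leaves and apertures covered by both theorems, the best worst-case regret is $9/32$, up to the additive error.

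## 4 METHODOLOGY

We describe the policy for a known prior and a panel of $\ell=O(\log N)$ conditions. Appendix A.2 reduces Theorem 1 to this case. Let $S^\star$ be the optimal leaf set, with fixed tie-breaking. Let $\mathcal D$ be the assay record, including the policy's past random choices.

### 4.1 Block Forecasts

**Binary tests.** Let $\omega=(c,\theta)$ be uniform on $[\ell]\times[0,1]$. For a set $A$ of variants, define
$$Z_A(\omega)=\mathbf 1\{f(x,c)>\theta\text{ for some }x\in A\}.$$
Then $V(S)=\mathbb E_\omega Z_S(\omega)$.

**Blocks.** The policy runs in epochs. During an epoch it holds a fixed family $\mathcal A$ of *blocks*, which are sets of at most $K$ variants. Each $S\in\mathcal F$ has a fixed representation as a disjoint union of blocks $A_1(S),\dots,A_K(S)$, some possibly empty. Initially $\mathcal A$ consists of the singletons and $\emptyset$. To *profile* a block is to assay all its cells. Define
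$$\pi_{iA}=\Pr\{A_i(S^\star)=A\mid\mathcal D\},\qquad p_A(\omega)=\mathbb E[Z_A(\omega)\mid\mathcal D],$$
$$q_{iA}(\omega)=\mathbb E[Z_A(\omega)\mid\mathcal D,\ A_i(S^\star)=A],\qquad \Delta_{iA}=\mathbb E_\omega|q_{iA}-p_A|,$$
with $\Delta_{iA}=0$ when $\pi_{iA}=0$. Thus $\Delta_{iA}$ measures how much a block's forecast would change if the block were known to be optimal.

### 4.2 Residual Dependence

Set $r=\ell|\mathcal A|/N$ and $L=\lceil r^{2K}\rceil$. A collection $Y$ of at most $K-1$ nonempty blocks is *linked* to $A$ if
$$\mathbb E_\omega\big|\operatorname{Cov}\big(Z_A(\omega),Z_{\cup Y}(\omega)\mid\mathcal D\big)\big|>\epsilon.$$
Call $A$ *crowded* if it has $L$ linked collections, no two of which share a block. A profiled block is never crowded.

For an uncrowded $A$, choose a maximal family of linked collections that share no blocks, and let $\Gamma(A)$ be the set of blocks they use. Then $|\Gamma(A)|\le KL$, and every collection linked to $A$ contains a block of $\Gamma(A)$. For crowded $A$, put $\Gamma(A)=\emptyset$. Call $S$ *entangled* if $A_j(S)\in\Gamma(A_i(S))$ for some $i\ne j$.

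### 4.3 Adaptive Allocation and Commitment

**Algorithm 1** (One epoch). Repeatedly perform the first applicable step, updating the posterior after each.

1. **Promote.** If an unprofiled block has $\pi_{iA}\ge\ell/N$ for some $i$, profile it.
2. **Screen.** If $\sum_{i,A}\pi_{iA}\Delta_{iA}>2\epsilon$, assay every variant on one uniformly random condition.
3. **Pin.** If more than $\epsilon N/(K\ell)$ blocks are crowded, profile each block independently with probability $r^{-2}$.
4. **Commit.** If $\Pr\{S^\star\text{ is entangled}\mid\mathcal D\}\le\epsilon$, return a fresh sample from the posterior of $S^\star$.
5. **Merge.** For every entangled $S$, replace one offending pair of blocks by their union and $\emptyset$. Add these unions to $\mathcal A$ and start a new epoch.

Promotion is what keeps screening cheap. Identifying an optimal leaf may take $\log N$ units of information. Raising its probability from about $1/N$ to $\ell/N$ takes only about $\log\ell$ units, and at that point we can afford to profile it. Propositions A.2 and A.3 bound the cost of an epoch and the value of the commitment.

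## 5 HARD INSTANCES

### 5.1 Planting a Repertoire

Let $t\to\infty$ through powers of two, and write
$$g(p_1,\dots,p_K)=1-\prod_i(1-p_i).$$
A *blind design* has label sets $\mathcal V_1,\dots,\mathcal V_K$ whose sizes are powers of two, and a forecast $p_v\in[0,1]^M$ for each label $v$. It also has jointly distributed labels $v_i\in\mathcal V_i$ and profiles $e_i\in\{0,1\}^M$. For constants $\alpha,\beta,p_0>0$, we require the following.

- **(D1)** The label $v_i$ is uniform. Given $v_i$, the coordinates of $e_i$ are $t$-wise independent, with means $p_{v_i}(c)\in\{0,1\}\cup[p_0,1-p_0]$.
- **(D2)** The quantity $d=t+\max_i\log|\mathcal V_i|$ is $o(M)$.
- **(D3)** With probability $1-o(1)$, we have $\frac1M\sum_c\max_ie_i(c)\ge\alpha-M^{-1/4}$ and
$$\frac1M\sum_cg\big(p_{v_1}(c),\dots,p_{v_K}(c)\big)\le\beta+M^{-1/4}.\tag{1}$$

Create $K$ classes of $n=\lceil tp_0^{-t}\rceil\max_i|\mathcal V_i|$ rows each, so that $\Omega(t)\le\log n\le O(d)$. Divide class $i$ equally among the labels in $\mathcal V_i$. These labels are public. In the *null landscape* $f^0$ all cells are independent, and a row labelled $v$ has a Bernoulli$(p_v(c))$ entry in column $c$.

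To obtain $f$, draw the design independently of $f^0$. For each $i$, choose a uniform row $x_i$ of class $i$ labelled $v_i$, and replace its profile by $e_i$. We call $x_1,\dots,x_K$ the *planted rows*. Proposition A.4 shows that aperture $o(t)$ almost never finds one. Proposition A.5 arranges that only tuples satisfying (1), and their subsets, are constructible.

**Short labels.** Fully independent columns would give labels of length $\Omega(M)$ and violate (D2). We use the following spaces instead. Fix $j\ge2$, put $M=t^{j+1}$, and identify the conditions with the field $\mathbb F_M$. Let
$$\mathcal P_1=\{c\mapsto\operatorname{Tr}P(c):\ P\in\mathbb F_M[X],\ \deg P<t\},$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\mathcal P_j$ be the $\mathbb F_2$-span of the products of $j$ members of $\mathcal P_1$. Since $1\in\mathcal P_1$, every Boolean function of at most $j$ members of $\mathcal P_1$ lies in $\mathcal P_j$. Moreover,
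$$\dim\mathcal P_j\le(t\log_2M)^j=O\big((t\log t)^j\big)=o(M).\tag{2}$$
By polynomial interpolation, a uniform member of $\mathcal P_1$ has $t$-wise independent unbiased values. The same holds for the larger linear space $\mathcal P_j$.

In the next two designs, the variables at different conditions are pairwise independent. By Chebyshev's inequality, the average of any $[0,1]$-valued column statistic is within $M^{-1/4}$ of its mean with probability $1-o(1)$. To verify (D3), it therefore suffices to compute expectations at one condition.

### 5.2 Two Leaves

Take $j=2$ and identify $\mathbb F_4$ with $\mathbb F_2^2$. Draw independent functions $y,z,u:\mathbb F_M\to\mathbb F_4$. The coordinates of $y$ and $z$ are independent and uniform in $\mathcal P_1$, and those of $u$ are independent and uniform in $\mathcal P_2$. Multiplication is bilinear, so $yz$ has coordinates in $\mathcal P_2$. Let $\chi(c)$ be the first coordinate of $u(c)$, and set
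$$v_1=(y,\,u+yz),\qquad v_2=u,\qquad e_1(c)=\begin{cases}\chi(c)&y(c)=0,\\1-\chi(c)&y(c)\ne0,\end{cases}\qquad e_2=1-e_1.$$

The map $(y,z,u)\mapsto(y,z,u+yz)$ is a bijection, so $v_1$ is uniform and independent of $z$. Given $v_1$, the value $u(c)$ is known where $y(c)=0$. Its other values are uniform and $t$-wise independent. Given $v_2$, the events $\{y(c)=0\}$ are $t$-wise independent with probability $1/4$. Thus (D1) holds with $p_0=1/4$ and
$$p_{v_1}(c)=\begin{cases}\chi(c)&y(c)=0,\\1/2&y(c)\neq0,\end{cases}\qquad p_{v_2}(c)=\frac14+\frac{\chi(c)}2.$$
Equation (2) gives (D2). The profiles are complementary, and
$$\mathbb E\big[(1-p_{v_1}(c))(1-p_{v_2}(c))\big]=\frac18\cdot\frac34+\frac34\cdot\frac14=\frac9{32}.$$
So (D3) holds with $\alpha=1$ and $\beta=23/32$.

### 5.3 Many Leaves

Fix $Q=2^a$ and a set $H\subset\mathbb F_2^b$ of density $\sigma\in(0,1)$, where $a,b\ge1$. Take $j=b+1$. For each $i\le K$, draw $y_i:\mathbb F_M\to\mathbb F_2^b$ and $z_i:\mathbb F_M\to\mathbb F_2^a$ with coordinates uniform in $\mathcal P_1$. Draw $u:\mathbb F_M\to\mathbb F_2^a$ with coordinates uniform in $\mathcal P_j$. All coordinates are drawn independently. Set
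$$\nu_i(c)=\mathbf 1\{y_i(c)\in H\}\,z_i(c),\qquad v_i=u+\nu_i,\qquad e_i(c)=\mathbf 1\{v_i(c)=0,\ \nu_i(c)\ne0\}.$$

The coordinates of $\nu_i$ lie in $\mathcal P_j$, so $v_i$ is uniform and independent of $\nu_i$. This gives (D1) with
$$p_{v_i}(c)=\sigma(1-1/Q)\,\mathbf 1\{v_i(c)=0\}.$$
Equation (2) again gives (D2).

If $u(c)=0$, then every $e_i(c)$ is zero, and we bound $g$ by one. Given a nonzero value of $u(c)$, the events $\{v_i(c)=0\}=\{e_i(c)=1\}$ are independent with probability $\sigma/Q$, and we bound $g$ by $\sum_ip_{v_i}(c)$. Hence (D3) holds with
$$\alpha=\Big(1-\frac1Q\Big)\Big(1-\Big(1-\frac\sigma Q\Big)^K\Big),\qquad \beta=\frac{1+K\sigma^2}{Q},\qquad \lim_{Q\to\infty}\frac\beta\alpha=\frac1{K\sigma}+\sigma.\tag{3}$$
The limit equals $2/\sqrt K$ at $\sigma=1/\sqrt K$. The loss arises because the forecasts put most of their mass on the same conditions, those with $u(c)=0$. The planted leaves cover other conditions.

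### 5.4 Removing the Lineage Constraint

Suppose every set of two to $K$ variants is feasible, as happens for single mutants with $R=K$. Median elimination finds an $\epsilon'$-optimal arm among $N$ arms with rewards in $[0,1]$, with probability $1-\epsilon'$, using $O(N\epsilon'^{-2}\log(1/\epsilon'))$ pulls (Even-Dar et al., 2006). Use it for each of $K$ greedy steps. A pull measures a variant's marginal gain on a random condition and costs at most $K$ assays. A successful step changes the gap $V^\star-V(S)$ to at most $(1-1/K)(V^\star-V(S))+\epsilon'$. Constant aperture therefore gives expected value at least $(1-(1-1/K)^K)V^\star-2K\epsilon'$.

For the converse, take $M=t^2$, one label per class, and all forecasts equal to $1/K$. Independently for each condition, let exactly one uniformly chosen $e_i(c)$ equal one. This is a blind design with $N=Kn$, $\log N=\Theta(t)$ and $V^\star=1$. By Proposition A.4, aperture $o(\log N)$ gives $V(\widehat S)\le1-(1-1/K)^K+o(1)$ with probability $1-o(1)$. This proves the first row of Table 1.

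## REFERENCES

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

Anonymous. EGRET: Exploring generalist and specialist repertoires via posterior lineage sampling over epistatic trees. Under review at ICLR, 2027.

I. Arieli, Y. Babichenko, F. Sandomirskiy, and O. Tamuz. Feasible joint posterior beliefs. *Journal of Political Economy*, 2021. arXiv:2002.11362.

B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. *SIAM Journal on Computing*, 2015.

A. P. Dawid, M. H. DeGroot, and J. Mortera. Coherent combination of experts' opinions. *Test*, 1995.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

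E. Kravchenko. Coherent distributions: Hilbert space approach and duality. arXiv:2405.04375, 2024.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, and M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

M. Simchowitz, K. Jamieson, and B. Recht. Best-of-K bandits. In *COLT*, 2016. arXiv:1603.02752.

## A THEORETICAL FOUNDATION

### A.1 The Forecast Inequality

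**Proposition A.1** (Independent realization of forecasts). *Let $E_1,\dots,E_K$ be events, let $\mathcal G_1,\dots,\mathcal G_K$ be $\sigma$-fields, and put $p_i=\Pr(E_i\mid\mathcal G_i)$. Then*
$$\mathbb E\,g(p_1,\dots,p_K)\ge\gamma_K\Pr\Big(\bigcup_iE_i\Big).$$

*Proof.* First consider two events, with indicators $x,y$ and forecasts $p,q$. Define
$$\begin{aligned}F&=p+q-pq+(x-p)\Big(\frac34-\frac p2\Big)+(y-q)\Big(\frac34-\frac q2\Big)\\&=\frac{p+q}4+\frac{(p-q)^2}2+\frac{3(x+y)}4-\frac{xp+yq}2.\end{aligned}$$
The two correction terms in the first line have mean zero, so $\mathbb EF=\mathbb Eg(p,q)$. If $x=y=0$, then $F\ge0$. If $x=y=1$, then $F\ge\frac32-\frac{p+q}4\ge1$. If $(x,y)=(1,0)$, then
$$F=\frac{23}{32}+\frac12\Big(p-q-\frac14\Big)^2,$$
and the remaining case is symmetric. This proves the ratio $23/32$.

For general $K$, apply this to a uniformly random pair of indices and use the monotonicity of $g$. The pair contains any given index with probability $2/K$, which gives the ratio $23/(16K)$.

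For the other bound, put $\lambda=\sqrt K/2$ and $\psi(p)=(1-\lambda p)_+$. Pointwise,
$$\mathbf 1_{\cup E_i}\le\max_i(1-\psi(p_i))+\sum_i\psi(p_i)\mathbf 1_{E_i}.$$
Write $g=g(p_1,\dots,p_K)$ and $T=\sum_ip_i\psi(p_i)$. Taking expectations and using $g\ge\max_ip_i$ gives
$$\Pr\Big(\bigcup_iE_i\Big)\le\mathbb E\big[\min\{1,\lambda g\}+T\big].$$
We have $T\le K/(4\lambda)=\lambda$. We also have $(1-g)T\le g$, because $(1+\sum_ip_i)\prod_i(1-p_i)\le1$.

If $g\le1/2$, then $T\le2g$, and the bracket is at most $(\lambda+2)g$. If $g>1/2$, then $T=(1-g)T+gT\le(1+\lambda)g$ and $1<2g$, so the bracket is at most $(\lambda+3)g$. Finally, $1/(\lambda+3)=2/(\sqrt K+6)$. □

### A.2 Guarantees for the Policy

Throughout this subsection the prior has finite support, $\epsilon\le1/2$, and $\ell\ge2$. In particular, $r\ge2$.

**Proposition A.2** (Cost of an epoch). *Conditionally on the record at its start, an epoch ends almost surely, and its expected number of assays is at most*
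$$K^2N\Big(1+\frac4{\epsilon^2}\ln\Big(1+\frac{Kr}\epsilon\Big)+\frac1{2\epsilon^3}\Big).$$

*Proof.* Within an epoch, each $\pi_{iA}$ and each $p_A(\omega)$ is a martingale, and $\sum_{i,A}\pi_{iA}=K$. Primes denote values after a step.

*Promotions.* A block is promoted at most once, and only if one of its martingales $\pi_{iA}$ reaches $\ell/N$. By the maximal inequality for nonnegative martingales, the expected number of promotions is at most $KN/\ell$. Each costs at most $K\ell$ assays.

*Screens.* Put $\pi_-=\epsilon/(K|\mathcal A|)$ and $\pi_+=\ell/N$, so that $\pi_+/\pi_-=Kr/\epsilon$. Define a convex function by
$$\phi(0)=0,\qquad \phi'(s)=\ln\big(1+\min\{s,\pi_+\}/\pi_-\big).$$
Then $\Psi=\sum_{i,A}\phi(\pi_{iA})$ is a submartingale with values in $[0,K\ln(1+Kr/\epsilon)]$.

Suppose a screen is performed. Pairs $(i,A)$ with $\pi_{iA}\ge\pi_+$ have a profiled block, so their $\Delta_{iA}$ is zero. Pairs with $\pi_{iA}<\pi_-$ have total mass at most $\epsilon$. The set $I$ of remaining pairs therefore satisfies $\sum_I\pi_{iA}\Delta_{iA}>\epsilon$.

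Fix a pair in $I$ and drop its subscripts. If condition $c$ is screened, then $Z_A(\omega)$ becomes known for every $\omega=(c,\theta)$. Conditionally on $\mathcal D$ and $c$, this gives
$$\mathbb E[(\pi'-\pi)Z_A(\omega)]=\pi\,(q(\omega)-p(\omega)).$$
Since $\pi'-\pi$ has mean zero and $Z_A$ is binary, the left side is at most $\mathbb E(\pi-\pi')_+$ in absolute value. Averaging over $\omega$ gives $\mathbb E(\pi-\pi')_+\ge\pi\Delta$.

On $[0,\pi]$ we have $\phi''(s)=1/(s+\pi_-)\ge1/(2\pi)$. Taylor's formula below $\pi$ and convexity above $\pi$ yield
$$\mathbb E\phi(\pi')-\phi(\pi)\ge\frac{\mathbb E(\pi-\pi')_+^2}{4\pi}\ge\frac{\pi\Delta^2}4.$$
By Cauchy–Schwarz over $I$, each screen raises $\Psi$ by at least $\epsilon^2/(4K)$ in conditional expectation. The expected number of screens is thus at most $4K^2\epsilon^{-2}\ln(1+Kr/\epsilon)$. Each costs at most $N$ assays.

*Pins.* The potential $\Theta=\sum_A\mathbb E_\omega p_A(\omega)^2$ is a submartingale with values in $[0,|\mathcal A|]$. Let $A$ be crowded. With probability at least $1-(1-r^{-2K})^L\ge1/2$, a pin selects all the blocks of some collection $Y$ linked to $A$.

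Condition on such a selection, which is independent of $f$ given $\mathcal D$. Since $Z_{\cup Y}$ becomes known and has variance at most $1/4$,
$$\operatorname{Var}(p'_A)\ge4\operatorname{Cov}(p'_A,Z_{\cup Y})^2=4\operatorname{Cov}(Z_A,Z_{\cup Y})^2.$$
The average of the right side over $\omega$ is at least $4\epsilon^2$. Each pin therefore raises $\Theta$ by at least $2\epsilon^3N/(K\ell)$ in conditional expectation, so the expected number of pins is at most $Kr/(2\epsilon^3)$. Each has conditional expected cost at most $r^{-2}|\mathcal A|K\ell=KN/r$.

All three step counts have finite expectation. Adding their costs proves the claim. □

**Proposition A.3** (Value of the commitment). *Whenever Algorithm 1 commits,*
$$\mathbb E[V(\widehat S)\mid\mathcal D]\ge\gamma_K\mathbb E[V^\star\mid\mathcal D]-(K+4)\epsilon.$$

*Proof.* All probabilities are conditional on $\mathcal D$. Crowded blocks are unprofiled, so each has $\pi_{iA}<\ell/N$. There are at most $\epsilon N/(K\ell)$ of them. Hence $S^\star$ has a crowded block with probability at most $\epsilon$. It is also entangled with probability at most $\epsilon$.

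Fix a set $S$ with neither defect, and write $A_i=A_i(S)$. The nonempty blocks among $A_1,\dots,A_{i-1}$ avoid $\Gamma(A_i)$, so they do not form a collection linked to $A_i$. Let $u_i(\omega)=\Pr\{Z_{A_1\cup\dots\cup A_i}(\omega)=0\}$, with $u_0=1$. Then
$$u_i=u_{i-1}(1-p_{A_i})+\operatorname{Cov}\big(Z_{A_i},Z_{A_1\cup\dots\cup A_{i-1}}\big).$$
Telescoping gives $\mathbb EV(S)\ge\mathbb E_\omega g(p_{A_1},\dots,p_{A_K})-K\epsilon$.

The sample $\widehat S$ has the law of $S^\star$ and is independent of $f$. Therefore
$$\begin{aligned}\mathbb EV(\widehat S)&\ge\mathbb E\,\mathbb E_\omega\, g\big(p_{A_1(S^\star)},\dots,p_{A_K(S^\star)}\big)-(K+2)\epsilon\\&\ge\mathbb E\,\mathbb E_\omega\, g\big(q_{1,A_1(S^\star)},\dots,q_{K,A_K(S^\star)}\big)-(K+4)\epsilon.\end{aligned}$$
The second line holds because $g$ is 1-Lipschitz in each coordinate and $\sum\pi_{iA}\Delta_{iA}\le2\epsilon$.

For each $\omega$, apply Proposition A.1 to $E_i=\{Z_{A_i(S^\star)}(\omega)=1\}$, with $\mathcal G_i$ generated by $A_i(S^\star)$. The forecasts are exactly $q_{i,A_i(S^\star)}(\omega)$, and the union is $\{Z_{S^\star}(\omega)=1\}$. Averaging over $\omega$ finishes the proof. □

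*Proof of Theorem 1.* Round all answers down to multiples of $\epsilon$, which loses at most $\epsilon$. For a fixed budget there are now finitely many landscapes and deterministic policies. Apply the minimax theorem to the payoff $V(\widehat S)-\gamma_KV^\star$. It then suffices to prove the bound in expectation under each prior, with a budget that does not depend on the prior.

Sample $\ell=\lceil\epsilon^{-2}\ln(2N^K/\epsilon)\rceil$ conditions independently and uniformly. Since $|\mathcal F|\le N^K$, Hoeffding's inequality shows that all sampled values are within $\epsilon$ of the true values with probability at least $1-\epsilon$. The expected maximum error is at most $2\epsilon$. Working on the sampled panel therefore loses at most $4\epsilon$.

Run at most $J=\lceil K/\epsilon^2\rceil$ epochs, and return an arbitrary feasible set if none commits. Each merge step reduces the number of nonempty blocks of $S^\star$ with conditional probability greater than $\epsilon$. That number can fall at most $K-1$ times, so the expected number of merge steps is at most $K/\epsilon$. By Markov's inequality, the policy fails to commit with probability at most $\epsilon$. Proposition A.3 now gives expected value at least $\gamma_K\mathbb EV^\star-(K+5)\epsilon$ on the sampled panel.

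Every new block has the form $A\cup A'$ with $A'\in\Gamma(A)$. A merge step thus replaces $r$ by at most
$$r(1+KL)\le3Kr^{2K+1}\le r^{4K}.$$
Initially $r\le2\ell$, so $\ln r\le(4K)^J\ln(2\ell)$ throughout. By Proposition A.2, the expected total cost is at most $C'N\log\log N$, where $C'$ depends only on $K$ and $\epsilon$.

Stop with an arbitrary feasible set before the cost exceeds $1/\epsilon$ times this bound. This loses at most another $\epsilon$. The total additive loss is $(K+11)\epsilon$, and rescaling $\epsilon$ proves the theorem. □

### A.3 Guarantees for the Hard Instances

**Proposition A.4** (Planted rows stay hidden). *In the model of Section 5.1, suppose a policy makes at most $B$ assays and returns a set $\widehat S$ of at most $K$ rows. Then*
$$\Pr\{\widehat S\text{ contains a planted row}\}\le\frac{B/t+K}{n}+\frac{K^2}{\sqrt t}.$$
*If $B=o(tn)$, then with probability $1-o(1)$,*
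$$V(\widehat S)\le\frac1M\sum_c\Big(1-\prod_{x\in\widehat S}\big(1-p_{v(x)}(c)\big)\Big)+o(1),$$
*where $v(x)$ is the label of $x$.*

*Proof.* We may assume that the policy is deterministic and never repeats a cell. Call a row *exposed* if it is returned or receives more than $t$ assays. Every run exposes at most $B/t+K$ rows.

Modify the oracle so that each planted row answers its first $t$ assays from $e_i$ and all later ones from $f^0$. The original and modified runs agree until a planted row is exposed. So the probability of exposing a planted row is unchanged.

Fix a class $i$ and a row $x$ in it. We claim that, given $x_i=x$, the modified transcript is within total variation distance $K/\sqrt t$ of the null transcript.

Remove the planted rows of the classes $k\ne i$ one at a time. To remove $x_k$, condition on the design and on the other planted positions. Then $x_k$ is uniform among at least $tp_0^{-t}$ rows labelled $v_k$. Let $\mathbb P_0$ be the transcript law after its removal. Planting at a candidate row $x'$ has likelihood ratio
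$$W_{x'}=\prod_c\frac{\mathbf 1\{\text{the answer at }(x',c)\text{ is }e_k(c)\}}{\Pr\{\mathrm{Bernoulli}(p_{v_k}(c))=e_k(c)\}}$$
with respect to $\mathbb P_0$. The product runs over the first $t$ cells assayed in that row, or over all of them if there are fewer. By (D1), each denominator is at least $p_0$ almost surely.

Under $\mathbb P_0$, each new factor has conditional mean one. For distinct candidates $x'$ and $x''$, an assay changes at most one of the two products. Hence
$$\mathbb E_0W_{x'}=1,\qquad \mathbb E_0[W_{x'}W_{x''}]=1,\qquad \mathbb E_0W_{x'}^2\le p_0^{-t}.$$
The average of $W_{x'}$ over the candidates thus has variance at most $1/t$. Each removal changes the transcript law by at most $1/\sqrt t$ in total variation, and this remains true after averaging over the conditioning.

Now only $x$ is planted. Given $x_i=x$, the profile $e_i$ has its conditional law given $v_i=v(x)$, and it is independent of $f^0$. By (D1), its first $t$ adaptively chosen cells have exactly the null law. This proves the claim.

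Each $x_i$ is uniform in its class. Therefore
$$\Pr\{\text{a planted row is exposed}\}\le\frac1n\sum_x\Pr\nolimits_{f^0}\{x\text{ is exposed}\}+\frac{K^2}{\sqrt t},$$
which gives the first assertion.

Under $f^0$, the value of a fixed set of rows is an average of $M$ independent bits. There are at most $(Kn)^K$ nonempty sets of at most $K$ rows, and $\log n=o(M)$. By Hoeffding's inequality, all their values are within $o(1)$ of their means with probability $1-o(1)$. A set with no planted row has the same value under $f$ and $f^0$, which gives the second assertion. □

**Proposition A.5** (Lineage realization). *Let $\mathcal E$ be a family of $K$-sets that covers a set of rows. The rows can be given mutation sets, with $w=1$ and a suitable $R$, so that the feasible leaf sets are exactly the subsets of members of $\mathcal E$ having at least two elements. For $K=2$ the instance is unrestricted. For $K\ge3$ it uses restricted intermediates.*

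*Proof.* Place every mutation at its own site. Create a mutation $\mu_S$ for each $S\in\mathcal E$, and let $s$ be one more than the maximum degree of $\mathcal E$. Let $m_0(x)$ consist of the $\mu_S$ with $x\in S$, padded with private mutations to size $s$. Fix one private mutation $\mu_x\in m_0(x)$.

For $K=2$, take $m=m_0$ and $R=2s-1$. The cheapest tree with leaves $x$ and $x'$ has $2s-|m(x)\cap m(x')|$ edges. It is affordable exactly when $\{x,x'\}\in\mathcal E$.

For $K\ge3$, take $D=Ks$ new mutations $\mathcal T=\{\tau_1,\dots,\tau_D\}$. Put $m(x)=\mathcal T\cup m_0(x)$ and $R=D+1+K(s-1)$. Admit two kinds of intermediates:

- the trunk nodes $\{\mu_S,\tau_1,\dots,\tau_k\}$, for $S\in\mathcal E$ and $0\le k\le D$;
- all sets between $\mathcal T\cup\{\mu_x\}$ and $m(x)$, for each row $x$.

A path to $x$ must traverse the whole trunk of some $S$ containing $x$. Two different trunks cost $2(D+1)>R$, so all leaves lie in one member of $\mathcal E$. Conversely, any subset of $S$ can be built from its trunk with $s-1$ further edges per leaf. □

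*Proof of Theorem 2.* Given a blind design, let $\mathcal E$ consist of the tuples with one row per class whose labels satisfy (1). In case (a), also require that each label have average forecast at most $1/2+M^{-1/4}$. Both forecasts in Section 5.2 have mean $1/2$. So in either case the planted tuple lies in $\mathcal E$ with probability $1-o(1)$.

Delete the rows that lie in no member of $\mathcal E$, and apply Proposition A.5. Each planted row is uniform in its class, so $N=(1-o(1))Kn$. A policy for this library is also a policy for the full matrix. By (D3) and Proposition A.4, every policy of aperture $o(t)$ has, with probability $1-o(1)$,
$$V^\star\ge\alpha-o(1),\qquad V(\widehat S)\le\beta+o(1).$$
Also $\Omega(t)\le\log N\le O((t\log t)^j)$. Hence $M=(\log N)^{O(1)}$ and $t=\Omega\big((\log N)^{1/j}/\log\log N\big)$.

(a) Use Section 5.2, where $j=2$ and $\beta=23/32$. The following statements hold together with probability $1-o(1)$. The planted pair is feasible and complementary, so $V^\star=U=1$ and $G\ge1/2$. The planted rows have average $1/2+o(1)$, by Chebyshev's inequality. All other rows of the library have average at most $1/2+o(1)$, by the Hoeffding bound above. Thus $G=1/2+o(1)$, the planted pair has $\Phi=1$, and
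$$\Phi(\widehat S)\le\frac{23/32-1/2}{1/2}+o(1)=\frac7{16}+o(1).$$

(b) Use Section 5.3. By (3), we can fix a dyadic $\sigma$ near $1/\sqrt K$, and then a large $Q$, so that $\beta/\alpha<2/\sqrt K+\delta$. Take $\alpha_0=\alpha/2$ and $c_0=1/(j+1)$. □

**Consequence for the spectral aperture.** EGRET sets its screening width by rounding the participation ratio $(\operatorname{tr}R_C)^2/\|R_C\|_F^2$ of the condition correlation matrix $R_C$. A value near one does not remove the obstruction, even if $R_C$ is computed from the whole library.

In case (a), replace $f$ by $0.8+0.2f$. Add $N$ variants of utility zero, each with $s$ private mutations. These lie in no feasible pair, and $\Phi$ is unchanged. The headroom $U-G$ tends to $0.1$.

Let $\bar f_c\ge0.8$ be the mean of condition $c$ over the original rows. Covariances over those rows are at most $0.01$ in absolute value. The covariance of conditions $c$ and $c'$ over the enlarged library therefore differs from $\bar f_c\bar f_{c'}/4\ge0.16$ by at most $0.005$. Every correlation is then at least $31/33$, and the participation ratio is at most $(33/31)^2<1.14$. It rounds to one, while the bound $\Phi(\widehat S)\le7/16+o(1)$ of Theorem 2(a) still holds.

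## B FURTHER DISCUSSION

### B.1 Limitations

- *Asymptotic scope.* The hard instances have growing panels, long sequences, and designed non-Gaussian priors. They limit general guarantees and do not contradict EGRET's results on small benchmark panels.
- *Computation.* Theorem 1 counts assays only. Its policy uses exact posteriors, and our bound on its constant grows at least exponentially in $K/\epsilon^2$.
- *Objective.* The positive result concerns the coverage $V$ on a given niche. It gives no multiplicative guarantee for $\Phi$ and does not address niche selection.

### B.2 Future Work

Four questions remain open. What is the exact ratio for each fixed $K\ge3$? What is its order for large $K$ when every intermediate is admissible? Can the aperture in Theorem 1 be made constant? Does the two-leaf limit $23/32$ persist up to aperture $o(\log N)$, where Section 5.4 proves only the limit $3/4$?
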